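# Switching Points of Optimal Policies in Minimizing Risk Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov decision process, a policy that minimizes the probability that the total discounted reward fails to exceed a target must in general depend on the remaining target. We study how often the optimal action changes as the target varies. For the finite horizon model the number of changes can be exponential. We prove that it is polynomial in expectation after a small random perturbation of the rewards at each stage. For the stationary infinite horizon model with finitely many states and rewards we find a sharp transition at the discount factor $1/2$: (i) if $\beta<1/2$, then for every transition law and almost every reward vector some optimal stationary policy is a step function of the target with finitely many steps; (ii) for every $\beta\ge1/2$ there is a two-state model in which, for an open set of reward vectors, every optimal policy has infinitely many steps. For every $\beta$, finiteness is restored almost surely by an arbitrarily rare termination with a random payment law. Finally, we give an algorithm that finds an exactly optimal action in smoothed polynomial time, although this task is PSPACE-hard in the worst case.

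## 1. INTRODUCTION

We consider a discrete-time Markov decision process with a countable state space $S$, finite action sets $A(i)$, and a discount factor $\beta\in(0,1)$. Action $a$ in state $i$ produces a random outcome $e$ from a countable set $O(i,a)$. The outcome has probability $p_e>0$, pays the reward $r_e$, and leads to the state $j_e$. The rewards are bounded.

The model is *finite* if $S$ and all the sets $O(i,a)$ are finite. The reward vector $(r_e)$ is then a point of a Euclidean space. The words "almost every" and "open" refer to this space, with the $p_e$ and $j_e$ held fixed.

Let $R_k$ be the reward at stage $k$, and put

$$B_n=\sum_{k=1}^n\beta^{k-1}R_k,\qquad 1\le n\le\infty,\qquad B=B_\infty. \tag{1}$$

Given a target $x$, the minimizing risk problem asks for a policy that minimizes $P(B_n\le x)$.

This criterion was studied by Sobel [2], White [3], and Bouakiz and Kebir [4]. Wu and Lin [1] treated the remaining target as part of the state and investigated the structure of optimal policies. For a finite model and a finite horizon, their algorithm produces optimal decision rules that are step functions of the target. Its bound on the number of steps is multiplied at each stage by the number of reward values. For the infinite horizon they characterized the models having an optimal policy that ignores the target. This leaves the question of how complicated the dependence on the target is when it cannot be ignored.

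Ohtsubo and Toyonaga [5] later gave sufficient conditions for the existence of an optimal policy. Brázdil et al. [6] and Randour, Raskin, and Sankur [7] obtained approximation algorithms, whose policies are optimal only up to a shift of the target. Haase and Kiefer [8] showed that the exact problem is PSPACE-hard already for acyclic models. Bertrand et al. [9] recently showed how to approximate the risk itself for Markov chains. In the undiscounted solvency games of Berger et al. [10], the optimal action can keep changing as the wealth tends to infinity. We know of no earlier general theorem giving finitely many steps for an exactly optimal infinite horizon policy, or polynomially many for a finite horizon.

We obtain such theorems by perturbing the model, as in the smoothed analysis of Spielman and Teng [11]. The closest results are those of Beier and Vöcking. They bounded the expected number of Pareto optimal solutions of a knapsack problem [12], and they turned rounding into exact algorithms by means of certificates [13]. In our setting their count corresponds to the jumps of the value function in a deterministic model. With random transitions the value function can have exponentially many jumps even after perturbation, so we count the changes of action directly.

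Section 2 contains the definitions and the basic estimate, which holds for every nondecreasing utility function.

Section 3 treats the finite horizon model. We bound the expected number of switching points and show that the bound has the right order in the size of the perturbation.

Section 4 treats the infinite horizon model and proves the transition at $\beta=1/2$. More precisely, the transition occurs at $\beta^L=1/2$, where $L$ is the shortest return time to a state at which there is a choice.

Section 5 proves almost sure finiteness, for every $\beta$, in stationary models with rare termination and a countable reward set. Section 6 gives the algorithm.

## 2. DEFINITIONS AND BASIC ESTIMATE

A policy chooses actions, possibly at random, as a function of the past outcomes. Write $T_ex=(x-r_e)/\beta$. The remaining target starts at $x_1=x$ and moves from $x_k$ to $x_{k+1}=T_ex_k$ when outcome $e$ occurs. It is a function of $x$ and the history, so our policies give the same optimal values as the target-dependent policies of [1]. Our class of policies does not change when the rewards change.

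Fix a horizon $n\le\infty$ and a nondecreasing function $U:\mathbb R\to\mathbb R$. Define

$$Q_a(i,x)=\sup_\pi E_\pi\, U(B_n-x),\qquad V(i,x)=\max_{a\in A(i)}Q_a(i,x), \tag{2}$$

where the supremum is over policies that start in $i$ with action $a$. Unless stated otherwise, $U=I_{(0,\infty)}$, so that $1-V$ is the minimal risk. In that case, for $n=\infty$, we have the optimality equation [1, Theorem 5]

$$Q_a(i,x)=\sum_{e\in O(i,a)}p_eV(j_e,T_ex). \tag{3}$$

The actions attaining the maximum in (2) are the *optimal actions* at $(i,x)$. A policy depending on $(i,x)$ is *optimal* if it attains $V(i,x)$ for all $(i,x)$. Its first action must be an optimal action.

Fix an order on each $A(i)$, and let $\delta(i,x)$ be the first optimal action. The functions $Q_a(i,\cdot)$ are nonincreasing, so $\delta$ is measurable. A *switching point* of a decision rule in state $i$ is a target at which the rule is not locally constant. A *step rule* is a rule with finitely many switching points in each state.

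Let $L_i$ be the least number of steps in which the process can return from $i$ to $i$, and put

$$\rho_i=\frac{\beta^{L_i}}{1-\beta^{L_i}}, \tag{4}$$

with $\rho_i=0$ if no return is possible. On every path from $i$, the discounted number of later visits to $i$ is at most $\rho_i$. Note that $\rho_i<1$ if and only if $\beta^{L_i}<1/2$. When the horizon is finite and no return is possible, we also allow $\beta=1$.

A *$\sigma$-perturbation at $i$* adds $t_a$ to the rewards of all outcomes in $O(i,a)$, where the $t_a$, $a\in A(i)$, are independent and uniform on $[0,\sigma]$. These numbers are drawn once and are known to the decision maker.

We write $\bar r$ for a bound on the absolute values of the perturbed rewards, and $H=\sum_{k=1}^n\beta^{k-1}$. For $U=I_{(0,\infty)}$, all actions are optimal outside $[-\bar rH,\bar rH]$, so this interval contains all switching points of $\delta$.

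**LEMMA 1** (Banach [14]). *Let $\psi$ have finite total variation on an interval. Let $N(t)$ be the number of points at which the sign of $\psi-t$ is zero or is not locally constant. Then $\int N(t)\,dt\le\operatorname{Var}\psi$.*

For continuous $\psi$ this is Banach's indicatrix theorem. The general case follows by inserting linear pieces at the jumps.

**THEOREM 1.** *Let $U$ be nondecreasing, $n\le\infty$, and $\rho_i<1$. After a $\sigma$-perturbation at $i$, the expected number of switching points of $\delta(i,\cdot)$ in a compact interval $I$ is at most*

$$\frac{|A(i)|}{1-\rho_i}\left(1+\frac{|I|}{\sigma}\right). \tag{5}$$

*Proof.* Write $\rho=\rho_i$. Fix an action $a$ and all $t_b$ with $b\ne a$. Let $t=t_a$ range over $\mathbb R$, and write $Q_b(x;t)$ for the action values at $i$.

Raise $t$ by $h\ge0$. Then $B_n$ increases by at least $h$ on every path that begins with $a$, and by at most $\rho h$ on every other path. Hence, for all $\lambda\in[\rho,1]$,

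$$Q_a(x+\lambda h;t+h)\ge Q_a(x;t),\qquad Q_b(x+\lambda h;t+h)\le Q_b(x;t)\quad(b\ne a). \tag{6}$$

Thus the set $E$ of pairs $(x,t)$ at which $\delta$ selects $a$ is mapped into itself by all these translations.

Use the coordinates $(\xi,t)$ with $\xi=x-(1+\rho)t/2$, and put $\kappa=(1-\rho)/2$. The property of $E$ becomes

$$(\xi,t)\in E,\quad t'-t\ge|\xi'-\xi|/\kappa\quad\Longrightarrow\quad(\xi',t')\in E. \tag{7}$$

If $E$ is empty or the whole plane, it has no boundary. Otherwise (7) shows that $\psi(\xi)=\inf\{t:(\xi,t)\in E\}$ is finite and Lipschitz with constant $1/\kappa$. The set $E$ contains all points above the graph of $\psi$ and none below it.

For fixed $t$, every boundary point of $\{x:\delta(i,x)=a\}$ therefore satisfies $\psi(\xi)=t$. If $x\in I$ and $t\in[0,\sigma]$, then $\xi$ lies in a fixed interval of length at most $|I|+\sigma$. By Lemma 1, the mean number of solutions in that interval is at most $(|I|+\sigma)/(\kappa\sigma)$.

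The action values are monotone in $x$ and in each reward, hence Lebesgue measurable. So $\psi$ and the number of solutions depend measurably on the rewards, and we may average over the remaining $t_b$. Every switching point is a boundary point for at least two actions. Summing over $a$ and dividing by two gives a measurable upper bound whose mean is at most (5). ∎

*Remark 1.* The comparison of an immediate subsidy with its discounted later effect also underlies the indexability of restless bandits for $\beta<1/2$ [15]. There one needs monotonicity in a single direction. Here (6) gives a whole cone of directions, and this is what controls the dependence on the target.

## 3. FINITE HORIZON MODEL

**THEOREM 2.** *Let $n<\infty$.*

(i) *Let $0<\beta\le1$, and apply independent $\sigma$-perturbations at every stage and state. There is an optimal deterministic Markov policy each of whose decision rules has, in state $i$, at most*

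$$|A(i)|\,(1+2\bar rH/\sigma) \tag{8}$$

*switching points in expectation.*

(ii) *Let $\beta<1$, and use the same perturbations at every stage. In each state with $\rho_i<1$, the bound (8) holds with the additional factor $1/(1-\rho_i)$. In particular, it is uniform in $n$.*

*Proof.* At stage $k$ use the rule $\delta$ of the remaining problem, which has $n-k+1$ stages. This policy is optimal by backward induction [1, Theorem 2]. For (ii), condition on the perturbations at the other states and apply Theorem 1. For (i), first include the stage in the state. No return is then possible, so Theorem 1 applies with $\rho_i=0$. ∎

**EXAMPLE 1.** Let $\beta=1$. At the first stage, action $a$ pays $0$ and action $b$ pays $\pm1$ with equal probabilities. The next $m$ stages offer no choice, and the $k$th of them pays $0$ or $2^{k+1}$ with equal probabilities. Their total is uniform on $\{0,4,\dots,4(2^m-1)\}$.

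For each $y$ in this set, only $a$ is optimal on $(y-1,y)$ and only $b$ is optimal on $(y,y+1)$. So there are at least $2^m$ switching points. This remains true after any perturbation with $\sigma=1/2$, so the order $|I|/\sigma$ in (5) is attained. Dividing the unperturbed rewards by $2^{m+1}$ gives a model with rewards in $[-1,1]$ and exponentially many switching points.

*Remark 2.* Theorem 2 holds for every nondecreasing $U$ on any compact interval $I$ of targets, with $|I|$ in place of $2\bar rH$. Indeed, the problem remaining at stage $k$ has the form (2) with the utility $z\mapsto U(\beta^{k-1}z)$. This covers expected utility [16]. With $U(z)=\min(z,0)$, it also covers the inner problem in the optimization of conditional value-at-risk [17].

## 4. INFINITE HORIZON MODEL

In this section $n=\infty$. A stationary policy that always takes optimal actions need not be optimal [1, Example 2]. We first show that, in a finite model, this can be repaired at the cost of one switching point per state. The proof uses the usual choice of actions in reachability problems. Its treatment of the event $\{B=x\}$ is a controlled counterpart of [9, Theorem 3].

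**LEMMA 2.** *In a finite model there are numbers $w(i)$ and an optimal deterministic stationary policy whose rule in state $i$ is constant for $x<w(i)$ and equals $\delta(i,x)$ for $x>w(i)$.*

*Proof.* Let $w$ be the unique solution of

$$w(i)=\max_{a\in A(i)}\ \min_{e\in O(i,a)}\{r_e+\beta w(j_e)\}.$$

Let $Y_k=(X_k,x_k)$ be the state and target at stage $k$, and put $z_k=x_k-w(X_k)$. The difference between $x_k$ and $\beta^{1-k}(x-B)$ is uniformly bounded. Thus $x_k\to-\infty$ if $B>x$, $x_k\to+\infty$ if $B<x$, and $|z_k|\le C$ for a fixed constant $C$ if $B=x$.

For $x<w(i)$, use a fixed maximizing action in the equation for $w(i)$. Then $z_k<0$ implies $z_{k+1}\le z_k/\beta$. Hence $B>x$ surely, and this action is optimal.

Next let $Z$ be the set of points $(i,w(i))$ at which $V>0$. We claim that no nonempty subset of $Z$ is closed under all optimal actions. Suppose there is one, and choose $\gamma>0$ such that $V-Q_a\ge\gamma$ for every nonoptimal action at its points. Start any policy at one of these points, and let $q$ be the probability that it ever takes a nonoptimal action. If it never does, the targets stay bounded and $B=x$. So $P(B>x)\le q$. By (3) and Fatou's lemma, also

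$$P(B>x)\le\liminf_k E\,V(Y_k)\le V(Y_1)-\gamma q.$$

Hence $P(B>x)\le V(Y_1)/(1+\gamma)$ for every policy, which contradicts $V(Y_1)>0$.

By the claim, we can remove the points of $Z$ one at a time, choosing at each an optimal action that leaves the remaining set with positive probability. With these actions, the process almost surely does not stay in $Z$ from any time on. At all points not yet treated, use $\delta$.

Under the resulting rule $V(Y_k)$ is a bounded martingale. Its limit is $1$ on $\{B>x\}$ and $0$ on $\{B<x\}$. It remains to show that the limit is almost surely $0$ on $\{B=x\}$.

On this event $0\le z_k\le C$ for all $k$. Every action has an outcome with $r_e+\beta w(j_e)\le w(i)$. So at each step $z_{k+1}\ge z_k/\beta$ with conditional probability at least $\min_e p_e$. If $z_k\ge\varepsilon>0$ infinitely often, the conditional Borel–Cantelli lemma shows that almost surely some $z_k$ exceeds $C$. Therefore $z_k\to0$ almost surely on $\{B=x\}$.

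The quantity $z_k-\beta z_{k+1}$ takes finitely many values, so it is eventually zero. Since $z_k\to0$, this forces $z_k=0$ eventually. The process is outside $Z$ infinitely often, so $V(Y_k)=0$ infinitely often, as required. ∎

We now prepare the counterexample. The argument of Theorem 1 breaks down when two paths with different first actions respond equally to every change of the rewards. The next lemma constructs such paths for every $\beta\ge1/2$.

Let $\mathcal A$ be a finite alphabet containing $0$ and $1$, with a reward $r_a$ for each letter. Two infinite words $\omega^0,\omega^1$, indexed from $0$, form a *balanced pair* if $\omega^0_0=0$, $\omega^1_0=1$, and

$$\sum_{m:\ \omega^0_m=a}\beta^m=\sum_{m:\ \omega^1_m=a}\beta^m\qquad\text{for every }a\in\mathcal A. \tag{9}$$

Put

$$y^k_m=\sum_{l\ge0}\beta^l\,r_{\omega^k_{m+l}},\qquad k=0,1,\quad m\ge0. \tag{10}$$

By (9), $y^0_0=y^1_0$ for every choice of rewards. We denote this number by $x^*$.

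Given a finite set $M\subset\mathbb R$ of *marks*, we call the components of $\mathbb R\setminus M$ *cells*. For $s>0$, let $N^k_m(s)$ be the number of marks between $y^k_m$ and $y^k_m+\beta^{-m}s$.

**LEMMA 3.** *Let $1/2\le\beta<1$. There are an alphabet of at most three letters with rewards, a balanced pair, a finite set $M$, positive numbers $s_j\to0$, and integers $n_j\ge1$ with the following properties.*

(a) *The points $y^k_m$ $(m\ge0)$ and $y^k_m+\beta^{-m}s_j$ $(m\le n_j)$, over all $j$ and $k$, form a bounded set at positive distance from $M$.*

(b) *For $m\ge1$, the cell containing $y^k_m$ determines the letter $\omega^k_m$ and does not contain $x^*$.*

(c) *$N^k_m(s_j)=0$ for $m<n_j$ and $k=0,1$. The difference $N^0_{n_j}(s_j)-N^1_{n_j}(s_j)$ is positive for even $j$ and negative for odd $j$.*

*Proof.* We distinguish three cases.

*Case 1: $\beta=1/2$.* Take $r_0=0$, $r_1=1/2$, $\omega^0=0111\ldots$, and $\omega^1=1000\ldots$. Then $x^*=1/2$, and $y^0_m=1$, $y^1_m=0$ for $m\ge1$. Let

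$$M=\{0.24,\ 0.26,\ 0.75,\ 1.2\},\qquad n_j=j.$$

Let $s_j=0.22\cdot2^{-j}$ for even $j$ and $s_j=0.3\cdot2^{-j}$ for odd $j$. No mark is crossed before time $j$. At time $j$ the pair $(N^0,N^1)$ is $(1,0)$ for even $j$ and $(1,2)$ for odd $j$. Thus (a)–(c) hold.

*Case 2: $\beta$ is a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$.* Take such a polynomial of least degree $q$. Then $q\ge2$, and we can write

$$1+\sum_{m=1}^{q-1}g_m\beta^m=\nu\beta^q,\qquad g_m\in\{-1,0,1\},\quad\nu=\pm1.$$

Put $g_0=1$. For $l\ge1$ put $g_{lq}=0$ and $g_{lq+m}=\nu^lg_m$, $0<m<q$. For $0\le m<q$, the partial sum of $\sum_h g_h\beta^h$ through the index $lq+m$ equals

$$(\nu\beta^q)^l\,(1+g_1\beta+\dots+g_m\beta^m).$$

So the series has sum zero. By the minimality of $q$, none of its partial sums vanishes.

Let $(\omega^0_m,\omega^1_m)$ be $(0,1)$ if $g_m=1$, $(1,0)$ if $g_m=-1$, $(2,2)$ if $m$ is a positive multiple of $2q$, and $(0,0)$ otherwise. This pair is balanced and has period $2q$ from index $1$ on.

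Regard $x^*$ and the $y^k_m$, $1\le m\le2q$, as linear forms in $(r_0,r_1,r_2)$. For $0\le m\le 2q$, the coefficient of $r_2$ in $y^k_m$ is $\beta^{2q-m}/(1-\beta^{2q})$, which determines $m$. For $m\ge1$, the coefficients of $r_1$ in $y^0_m$ and $y^1_m$ differ, because no partial sum vanishes. We may therefore choose rewards for which these $4q+1$ points are distinct.

Place a mark midway between each two neighboring points. Place two more marks at $y^0_1+\eta$ and $y^1_2+\eta$, where $0<\eta/\beta$ is less than half the least gap between the points. Choose $n_j\to\infty$ congruent modulo $2q$ to $1$ for even $j$ and to $2$ for odd $j$. Put $s_j=\eta\beta^{n_j-1/2}$.

Before time $n_j$ the displacement $\beta^{-m}s_j$ is at most $\eta\beta^{1/2}$. At time $n_j$ it equals $\eta\beta^{-1/2}$, and exactly the required path crosses a mark. Thus (a)–(c) hold.

*Case 3: $\beta>1/2$ is not such a root.* We use nested intervals, in the manner of Schmidt's game [18]. Take $r_0=0$, $r_1=1-\beta$, and $T_ay=(y-r_a)/\beta$. Choose $\tau\in(1-\beta,\beta)$ outside the countable field $\mathbb Q(\beta)$. Define $\varphi:[0,1]\to[0,1]$ by $\varphi=T_0$ on $[0,\tau)$ and $\varphi=T_1$ on $[\tau,1]$.

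No nonempty composition of $T_0,T_1$ fixes $\tau$. Fix $q$ with $\beta^{-q}>4$. Choose $0<d<1-T_0\tau$ so small that every composition of between $1$ and $q$ of these maps moves $\tau$ by more than $\beta^{-q}d$.

A *position* is a point $u=(u_0,u_1)\in[0,1-d]^2$. At position $u$, *orbit $k$* of a point $s\in(0,d)$ is the sequence $\varphi^m(u_k+s)$, $m\ge0$.

A *move of duration $l\ge1$* is an interval $J=[c,c+\beta^ld]\subset(0,d)$ on which neither orbit is at $\tau$ at any time less than $l$. Then $\varphi^l$ is affine on each $u_k+J$ and maps it onto an interval of length $d$. The left endpoints of these two intervals form the next position.

The move is *$k$-splitting* if there are a time $m<l$ and a *witness* $s\in(\max J,d)$ with the following property. Through time $m$, both orbits of $s$ avoid $\tau$ and lie on the same sides of $\tau$ as those of $J$, except that orbit $k$ lies on the opposite side at time $m$.

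The *margin* of a move is the least distance from $\tau$ of the orbit points occurring in these definitions. A move and its witness remain valid at all nearby positions, with the same maps and at least half the margin. The next position varies continuously. We establish three facts.

*(A) At every position, every open interval $I_0\subset(0,d)$ contains a move.*

Given $I_m$, remove the points, at most two, at which an orbit is at $\tau$ at time $m$. Let $I_{m+1}$ be a longest remaining open interval, and put $\ell_m=\beta^{-m}|I_m|$.

Suppose that $\ell_m\le d$ for all $m$. By the choice of $d$, an orbit that causes a removal causes no other during the next $q$ steps. Hence at most two points are removed in any $q$ consecutive steps, and $\ell_{m+q}\ge\beta^{-q}\ell_m/4$. This contradicts boundedness. So $\ell_l>d$ for some $l\ge1$, and $I_l$ contains a move. By shrinking $I_0$ we can make its duration as large as we wish.

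*(B) For every position and each $k$, there is a move that is $k$-splitting or leads to the diagonal $u_0=u_1$.*

The points $\xi\in(0,d)$ whose orbit $k$ hits $\tau$ are dense, since otherwise some interval would expand forever inside $[0,1]$. Let $m(\xi)$ be the first hitting time.

Suppose that for each such $\xi$ the other orbit hits $\tau$ at a time $m'(\xi)<m(\xi)$. Then

$$u_{1-k}-u_k-\bigl(\beta^{m'(\xi)}-\beta^{m(\xi)}\bigr)\tau\in\mathbb Q(\beta).$$

Since $\tau\notin\mathbb Q(\beta)$, the positive number $\beta^{m'(\xi)}-\beta^{m(\xi)}$ is the same for all $\xi$. Hence $m'(\xi)$ is bounded. But only finitely many points hit $\tau$ at a given time, which contradicts density.

So for some $\xi$ the other orbit avoids $\tau$ before time $m(\xi)$. By (A), take a move of duration greater than $m(\xi)$ just to the left of $\xi$. If the other orbit of $\xi$ is at $\tau$ at time $m(\xi)$, this move leads to the diagonal. Otherwise it is $k$-splitting, with a witness just to the right of $\xi$.

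*(C) There is $\varepsilon>0$ with the following property. From any position from which no sequence of moves reaches the diagonal, and for each $k$, some finite sequence of moves of margin at least $\varepsilon$ ends with a $k$-splitting move.*

At a diagonal position $u$, choose $\xi$ whose orbit first hits $\tau$ at some time $m$. At a nearby position $u'$ off the diagonal, orbit $k$ of $\xi+u_k-u'_k$ first hits $\tau$ at time $m$, while the other orbit avoids $\tau$ through time $m$. As in (B), this gives a $k$-splitting move. By compactness of the diagonal, there is $\eta>0$ such that $k$-splitting moves exist whenever $0<|u_0-u_1|\le\eta$.

Next apply (A) along the diagonal and use compactness again. After decreasing $\eta$, every position with $|u_0-u_1|\le\eta$ has a move in which both orbits use the same maps, with duration at most some $l_0$ and margin bounded below. Such a move of duration $l$ multiplies $u_0-u_1$ by $\beta^{-l}$. These moves therefore take any position with $0<|u_0-u_1|\le\eta$ into the compact band

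$$\beta^{l_0}\eta\le|u_0-u_1|\le\eta.$$

On this band, $k$-splitting moves can be chosen with margin bounded below.

Finally, by (B) and compactness of the square, every position has a move with margin bounded below that is $k$-splitting or ends with $|u_0-u_1|<\eta$. This proves (C). By (A) and compactness we may also assume that every position has two disjoint moves of margin at least $\varepsilon$.

Now start from $u=(T_0\tau,T_1\tau)$, and identify $s\in(0,d)$ with the target $\tau+\beta s$. After moves of total duration $l$,

$$u_0-u_1=(1-\beta)\beta^{-l-1}\Bigl(1+\sum_{m=1}^lg_m\beta^m\Bigr),\qquad g_m\in\{-1,0,1\}.$$

This is nonzero, so the diagonal cannot be reached.

Make a first move inside $(0,\min(d,\varepsilon/2))$. Thereafter use only moves of margin at least $\varepsilon$. In round $j$, use (C) to reach a $(j\bmod2)$-splitting move. Then choose one of two disjoint moves so as to exclude, as a target, the $j$th element of an enumeration of $\mathbb Q(\beta)$.

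The resulting closed intervals of targets shrink to a point $x^*\in(\tau,\tau+\varepsilon/2)$ outside $\mathbb Q(\beta)$. Let $\omega^k$ consist of $k$ followed by the letters used along the $\varphi$-orbit of $T_kx^*$. These orbits are bounded, so $y^k_0=x^*$ and $y^k_m=\varphi^{m-1}(T_kx^*)$ for $m\ge1$. The equality $y^0_0=y^1_0$ gives (9) for the letter $1$, and hence for the letter $0$.

No $y^k_m$ with $m\ge1$ equals $\tau$. None equals $x^*$, since $x^*\notin\mathbb Q(\beta)$. All but finitely many are at distance at least $\varepsilon$ from $\tau$. Take $M=\{\tau,x^*-\eta',x^*+\eta'\}$ with $\eta'$ so small that $[x^*-2\eta',x^*+2\eta']$ lies in $(\tau,\tau+\varepsilon/2)$ and contains none of these points. Then (b) holds.

The witness of round $j$ corresponds to a target $x^*+s_j$ with $s_j>0$. It lies in the intervals of all earlier moves, so $s_j\to0$. Let $n_j$ be its splitting time, counted from the beginning of the words. At times after the first move, (a) and (c) follow from the margin $\varepsilon$. At the finitely many earlier times they hold for all large $j$. Discarding an even number of initial indices completes the proof. ∎

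The next theorem is the main result of the paper.

**THEOREM 3.** (i) *Consider a finite model in which $\beta^{L_i}<1/2$ at every state with more than one action. This holds in particular when $\beta<1/2$. For almost every reward vector there is an optimal deterministic stationary policy given by a step rule. After independent $\sigma$-perturbations of any reward vector at all states, the expected number of its switching points in such a state $i$ is at most*

$$1+\frac{|A(i)|}{1-\rho_i}\left(1+\frac{2\bar r}{(1-\beta)\sigma}\right). \tag{11}$$

(ii) *For every $\beta\in[1/2,1)$ there is a finite model with two states and at most three actions with the following property. For all reward vectors in a nonempty open set, the first decision rule of every optimal policy has infinitely many switching points.*

(iii) *For every $L\ge1$ with $\beta^L\ge1/2$, the conclusion of (ii) holds for a finite model whose only state with a choice has return time $L$.*

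*Proof.* (i) The bound (11) follows from Theorem 1 and Lemma 2. Since it holds for every initial reward vector, Fubini's theorem gives the assertion for almost every reward vector.

(ii) Take the data of Lemma 3. Let $C_0<C_1<\dots<C_m$ be the cells, and call the cell of $x^*$ *central*. Assign to each cell the letter given by (b). Assign the letter $0$ where (b) gives none, and in particular to the central cell. Put

$$\gamma=\frac1{m+2},\qquad p=\frac\gamma4,\qquad b(x)=\gamma(m+1-l)\quad(x\in C_l),$$

and

$$v_k=\sum_{l\ge1}p^{l-1}b(y^k_l)\in[0,1],\qquad\theta=p(v_0-v_1).$$

For a letter $a$, let $c_a=b$ on the cells assigned $a$, and $c_a=b-\gamma/2$ on the other cells. We make one exception: $c_1=b+\theta$ on the central cell. Since $|\theta|\le p$, each $c_a$ is a nonincreasing step function with values in $(0,1-p)$.

Choose $K$ exceeding by more than $1$ the absolute values of all marks and all points in (a). The model has one decision state, whose actions are the letters, and one absorbing state with reward zero. With probability $p$, action $a$ pays $r_a$ and stays in the decision state. Otherwise it pays a lump sum from $M\cup\{-K,K\}$ and moves to the absorbing state. The probabilities of the lump sums are determined by

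$$P(\text{absorption with a lump sum}>x)=c_a(x),\qquad |x|<K,\quad x\notin M.$$

Omitting the state from the notation, we obtain for these $x$

$$Q_a(x)=c_a(x)+pV\bigl((x-r_a)/\beta\bigr). \tag{12}$$

Now change the rewards of all outcomes by arbitrary, sufficiently small amounts. The reward of the absorbing state can be included in the lump sums. Recompute the $y^k_l$ from (10), keeping the words and the numbers $s_j$ fixed. By (9), the two values $y^0_0$ and $y^1_0$ still coincide, and we again call them $x^*$.

The points in (a) and the lump sums move uniformly little. So each of these points stays in its cell, and (12) still holds there with the original values of $c_a$.

We have $0\le V\le1$ and $p<\gamma/2$. At any of these points in a noncentral cell, the assigned letter is therefore the unique optimal action, and $b\le V\le b+p$. At any of them in the central cell, only $0$ and $1$ can be optimal, and $b\le V\le b+2p$. Iterating (12) along the two words gives $V(y^k_1)=v_k$. By the choice of $\theta$,

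$$Q_0(x^*)=Q_1(x^*). \tag{13}$$

By (c), the points $y^k_l$ and $y^k_l+\beta^{-l}s_j$ lie in the same cell for $l<n_j$. Hence

$$
\begin{aligned}
Q_k(x^*)-Q_k(x^*+s_j)&=p^{n_j}\bigl[V(y^k_{n_j})-V(y^k_{n_j}+\beta^{-n_j}s_j)\bigr]\\
&=p^{n_j}\bigl[\gamma N^k_{n_j}(s_j)+\epsilon_{jk}\bigr],\qquad-2p\le\epsilon_{jk}\le p.
\end{aligned} \tag{14}
$$

Since $3p<\gamma$, it follows from (13), (14), and (c) that the unique optimal action at $x^*+s_j$ is $1$ for even $j$ and $0$ for odd $j$. No optimal rule can therefore be constant on an interval with left endpoint $x^*$. This proves (ii).

(iii) Apply (ii) with the discount factor $\beta^L$. Replace each loop at the decision state by a cycle of length $L$ whose additional steps are deterministic and pay zero. Small changes in their rewards amount to small changes in the $r_a$. ∎

For discount factors near $1$, it is enough to let the perturbations vary periodically in time.

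**COROLLARY 1.** *Consider a finite model with any $\beta\in(0,1)$, and let $L=\lceil2/(1-\beta)\rceil$. Apply independent $\sigma$-perturbations at each state and each residue of the stage modulo $L$. Almost surely there is an optimal policy of period $L$ consisting of step rules. Each rule satisfies (11) with $1/2$ in place of $\rho_i$.*

*Proof.* Include the residue in the state. Every return time is then at least $L$, and $\beta^L\le e^{-2}<1/3$. Apply Theorem 3(i). ∎

**EXAMPLE 2.** The exceptional null set in Theorem 3(i) can be nonempty for every $\beta$. From the initial state, let actions $a$ and $b$ lead with reward zero to two different states. In each of these, the process stays with probability $1/2$ and reward zero, and otherwise stops with a final payment. The payment is $1$ after $a$. After $b$ it is $1\pm\varepsilon$ with equal probabilities, where $\beta(1+\varepsilon)<1-\varepsilon$. For every $m\ge1$, only $a$ is optimal just below $\beta^m$ and only $b$ is optimal just above it.

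## 5. MODEL WITH RARE TERMINATION

We now give a stationary perturbation that works for every discount factor and needs no condition on return times.

Take a finite model with $|r_e|\le\bar r$. Fix $\alpha\in(0,1)$, $K>\bar r/(1-\beta)$, and a countable dense set $\Lambda\subset[-K,K]$ containing $\pm K$. Modify each action $a$ at each state $i$ as follows. With probability $1-\alpha$ it acts as before. With probability $\alpha$ it pays a lump sum with law $q_{ia}$ on $\Lambda$ and moves to an absorbing state with reward zero. The new model is stationary and has a bounded countable reward set, as in [1].

Call a random family $(q_{ia})$ *diffuse* if, for all $i$, $a$, and distinct $u,v\in\Lambda$, the conditional law of $q_{ia}(v)$, given all weights other than $q_{ia}(u)$ and $q_{ia}(v)$, is absolutely continuous. Independent Dirichlet laws with positive summable parameters are an example.

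**THEOREM 4.** *Let $\beta,\alpha\in(0,1)$, and let $(q_{ia})$ be diffuse. Almost surely, the modified model has an optimal deterministic stationary policy given by a step rule.*

*Proof.* The process terminates almost surely, and $B>x$ exactly when the lump sum exceeds the remaining target. Thus

$$Q_a(i,x)=\alpha\,q_{ia}((x,\infty))+(1-\alpha)\sum_{e\in O(i,a)}p_eV(j_e,T_ex). \tag{15}$$

This is an ordinary discounted problem on $S\times\mathbb R$ with factor $1-\alpha$, so the stationary policy with rule $\delta$ is optimal. By uniform convergence of value iteration, the $Q_a(i,\cdot)$ are right continuous. Their left limits solve the same problem with $[x,\infty)$ in place of $(x,\infty)$. Outside $[-K,K)$ all actions are optimal.

Choose $N$ with $(1-\alpha)^N/\alpha\le1/2$. Call a composition of between $1$ and $N$ of the maps $T_e$ *short*. The set $F$ of fixed points of short compositions is finite and lies in $(-K,K)$. Fix a state $i$ and distinct actions $a,b$.

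First consider an interval $[u,v)$, with $u,v\in\Lambda$, that is disjoint from all its images under short compositions. Condition on all weights except $q_{ia}(u)$ and $q_{ia}(v)$, and let $t=\alpha q_{ia}(v)$. Write $f(x,t)=Q_a(i,x)$ and $g(x,t)=Q_b(i,x)$ for $x\in[u,v)$.

Raising $t$ by $h$ adds $h$ to the one-step payoff in (15) exactly when action $a$ is taken in state $i$ with a target in $[u,v)$. The target cannot return to this interval within $N$ steps. Therefore

$$f(x,t+h)-f(x,t)\ge h,\qquad 0\le g(x,t+h)-g(x,t)\le h/2. \tag{16}$$

Both functions are Lipschitz in $t$ and nonincreasing in $x$. Extend them continuously beyond the admissible interval of $t$, with slopes $1$ and $0$ respectively. All these properties persist.

By (16), $f(x,\cdot)-g(x,\cdot)$ has a unique zero $\psi(x)$, and $|\psi(x)|\le2$. For $\lambda\in\{1/2,1\}$, the function $f-\lambda t$ is nondecreasing in $t$ and $g-\lambda t$ is nonincreasing in $t$. Hence

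$$w_\lambda(x):=f(x,\psi(x))-\lambda\psi(x)=\max_t\min\{f(x,t)-\lambda t,\ g(x,t)-\lambda t\}. \tag{17}$$

The right side is nonincreasing in $x$. So $\psi=2(w_{1/2}-w_1)$ is a difference of bounded monotone functions and has finite variation.

The sign of $f-g$ is that of $t-\psi(x)$. By Lemma 1 and diffuseness, it is almost surely locally constant outside a finite subset of $[u,v)$. There are only countably many such intervals. Finitely many of them cover any given compact subset of $[-K,K]\setminus F$, apart from the point $K$ itself. Thus, almost surely, switching points can accumulate only at points of $F$.

Now let $x_0\in F$. Choose $u<x_0<v$ in $\Lambda$ so that $[u,v]$ contains no image of $x_0$ under a short composition, other than $x_0$ itself. Define $t$ as before. Let $W_a(t)$ be the best value from $(i,x_0)$ among policies that take $a$ at every visit to $(i,x_0)$, and define $W_b(t)$ likewise.

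Raising $t$ by $h$ raises $W_a$ by at least $h$ and $W_b$ by at most $h/2$. So $W_a=W_b$ for at most one $t$. If both actions are optimal at $(i,x_0)$, then $W_a=W_b=V(i,x_0)$. Hence the optimal action at $(i,x_0)$ is almost surely unique.

The same argument applies to the problem solved by the left limits. It follows that $\delta(i,\cdot)$ is almost surely constant on a small interval on each side of $x_0$. The switching points thus form a bounded set with no accumulation point, and so are finite in number. ∎

*Remark 3.* The example in Theorem 3(ii) uses one tuned probability, namely $\theta$, and Theorem 4 uses infinitely many lump sums. We have not decided whether, for $\beta\ge1/2$, a step rule is optimal in almost every *finite* model when rewards and probabilities both vary.

## 6. ALGORITHM

Consider a finite model with rational data, a state $i$ with $\rho_i<1$, and a rational target $x$. The horizon may be finite or infinite. The models of Theorem 2(i) and Corollary 1 are included by enlarging the state.

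The target is fixed before a $\sigma$-perturbation at $i$ is drawn, with $\sigma$ rational. The other states may be perturbed independently. The algorithm reads as many binary digits of the perturbed rewards as it needs. It follows the rounding and certification scheme of [13].

**ALGORITHM.** Let $\varepsilon\in(0,1)$ be rational, and put $\eta=\varepsilon(1-\rho_i)\sigma/(2|A(i)|^2)$.

*Step 1.* If $n<\infty$, put $m=n$. Otherwise take the least $m\ge1$ with $\beta^m\bar r/(1-\beta)\le\eta/2$. For $k\le m$, replace each $\beta^{k-1}r_e$ by an integer multiple of $\eta/(2m)$ within distance $\eta/(2m)$. Let $\widetilde B$ be the resulting $m$-stage total.

*Step 2.* Let $\widetilde Q_a(y)$ be the maximal probability of $\widetilde B>y$ when the first action is $a$. Compute $\widetilde Q_a(x\pm\eta)$ exactly, by backward induction over the stage, the state, and the rounded accumulated reward.

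*Step 3.* If some $a$ satisfies

$$\widetilde Q_a(x+\eta)\ge\widetilde Q_b(x-\eta)\qquad\text{for all }b\ne a, \tag{18}$$

return it. Otherwise report failure.

**THEOREM 5.** *Any action returned is exactly optimal at $(i,x)$ in the perturbed model. The probability of failure is at most $\varepsilon$. The running time is polynomial in the input length, $\bar r/\sigma$, $1/(1-\rho_i)$, $1/\varepsilon$, and $n$, with $1/(1-\beta)$ in place of $n$ for the infinite horizon.*

*Proof.* The rounded accumulated reward takes $O(m^2\bar r/\eta+m)$ values, and the probabilities computed in Step 2 have polynomially many digits. This gives the time bound.

Omit $i$ from the notation. On every path $|\widetilde B-B_n|\le\eta$, so

$$Q_a(y+\eta)\le\widetilde Q_a(y)\le Q_a(y-\eta).$$

Hence (18) implies $Q_a(x)\ge Q_b(x)$ for all $b$. Moreover, (18) holds whenever

$$Q_a(x+2\eta)\ge Q_b(x-2\eta)\qquad\text{for all }b\ne a. \tag{19}$$

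Let $E_a$ be the set of vectors $t\in\mathbb R^{A(i)}$ for which $\delta(i,x)=a$. These sets partition $\mathbb R^{A(i)}$. Put $h=2\eta/(1-\rho_i)$, and let $d_a$ have the entry $1$ at $a$ and $-1$ elsewhere.

Passing from $t-hd_a$ to $t$ raises $B_n$ by at least $2\eta$ on paths beginning with $a$. It lowers $B_n$ by at least $2\eta$ on all other paths. So $t-hd_a\in E_a$ implies both $t\in E_a$ and (19) at $t$.

The uniform law on $[0,\sigma]^{A(i)}$ and its translate by $-hd_a$ differ on any event by at most $|A(i)|h/\sigma$. The probability of failure is therefore at most

$$\sum_{a\in A(i)}\bigl[P(t\in E_a)-P(t-hd_a\in E_a)\bigr]\le\frac{|A(i)|^2h}{\sigma}=\varepsilon.\qquad∎$$

*Remark 4.* Running the algorithm with $\varepsilon=1/2,1/4,\ldots$ gives a procedure that never errs and stops almost surely. Its running time exceeds a polynomial in $1/\varepsilon$ and the parameters above with probability at most $\varepsilon$. This is polynomial smoothed complexity in the sense of [13].

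Without perturbation, it is PSPACE-hard to decide whether the optimal success probability of an undiscounted acyclic model reaches a given level [8, Theorem 7]. That question reduces to finding an optimal first action: offer an additional action whose success probability lies just below the level. Theorem 5 concerns the action at a prescribed pair $(i,x)$. It does not compute the exact value or the exact locations of the switching points.
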